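\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{Equilibria of vehicular parking games from a single sign change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the parking spot selection game of Kokolaki, Karaliopoulos and Stavrakakis,
$N$ drivers choose between competing for $R$ cheap public spots and paying for
a private lot. We derive its pure equilibria, its unique symmetric mixed-action
equilibrium and, for independently and equally likely active drivers, its unique
symmetric Bayesian equilibrium from one observation: the extra cost of being
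among $k$ competitors has the sign of $k-\sigma_0$, for a threshold $\sigma_0$.
The proofs need no derivatives, potential functions or outside equilibrium
theorems. They also show that the original statements need correction. The
probability of competing, given there as $\sigma_0/N$ for $N>\sigma_0$, is
always smaller: it is $\sigma_0/N$ times the expected fraction of public spots
in use. We prove the corrected theorems over the whole parameter range of the
model, and show that at fixed prices the original formula has relative error
$O(1/R)$, uniformly in $N>\sigma_0$.
\end{abstract}

\noindent\textbf{Keywords:} parking games, resource selection, symmetric
equilibrium, uncertainty, rule of signs

\section{Introduction}

When users of a service decide on their own whether to pursue a scarce, cheap
resource, the outcome depends on what they know about their competitors. Urban
parking is a familiar case. A driver may go straight to an expensive lot, or try
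the curbside and risk paying for both the lot and a wasted search. Kokolaki,
Karaliopoulos and Stavrakakis \cite{KKS} model this choice as a game and
characterize its equilibria in three theorems. Their central result
(Theorem~3.2 there) concerns the unique symmetric mixed-action equilibrium.
Theorem~4.1 extends it to uncertain demand, and Theorem~3.1 lists the pure
equilibria.

Their derivation uses a four-case lemma on deviations, two outside existence
theorems, and two separate differentiations, one of a binomial sum and one of a
double binomial sum. We ask two questions. How much of this is needed? And do the
resulting formulas hold exactly?

One fact turns out to suffice. Being among $k$ competitors is cheaper than the lot
for $k<\sigma_0$ and dearer for $k>\sigma_0$. The pure equilibria can be read off
from this. For mixed actions, we divide the expected extra cost of competing by
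a positive factor chosen so that its $k$-th term carries the exponent
$k-\sigma_0$. Each coefficient then has the sign of its exponent, so every
nonzero term is increasing and the equilibrium is unique. This is the classical
device behind Descartes' rule of signs. The Bayesian game needs only a
substitution in the same function.

The answer to the second question is no. \emph{The three theorems of \cite{KKS}
cannot be proved as printed, and what we prove are their corrected forms, under
the same hypotheses.} Existence and uniqueness of the symmetric equilibria hold
in full. The differences are these.
\begin{itemize}
\item For every $N>\sigma_0$, the equilibrium probability of competing is a
number $q^*$ strictly below the stated value $\sigma_0/N$. We characterize $q^*$
by an exact equation and bound the gap.
\item In the Bayesian game with $N>\sigma_0$, the number $q^*$ must replace
$\sigma_0/N$ both in the formula and in the threshold between the two regimes.
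\item The list of pure equilibria is right except at $N=\sigma_0$, where there
are $N+1$ equilibria instead of one.
\end{itemize}

Section~\ref{sec:game} recalls the game. Sections~\ref{sec:complete}
and~\ref{sec:incomplete} treat complete and incomplete knowledge of demand, with
the proofs for mixed actions in the Appendix. Section~\ref{sec:num} gives
examples, including a two-driver counterexample to the printed formulas.
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:concl}
concludes.

\section{The parking spot selection game}\label{sec:game}

We measure all costs in units of the public parking fee.

\begin{definition}[\cite{KKS}]
The game $\Gamma(N)$ has $N\ge2$ drivers, $R\ge1$ public spots and prices
$1<\beta<\gamma$. Each driver plays \emph{private} or \emph{public}. The first
action costs $\beta$. Drivers taking the second are said to \emph{compete}. If
$k$ drivers compete, each obtains a spot with probability $\min(1,R/k)$ and pays
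$1$, and otherwise pays $\gamma$. Drivers minimize expected cost.
\end{definition}

Put
\[
\delta=\gamma-\beta,\qquad \sigma_0=\frac{R(\gamma-1)}{\delta},
\]
and note that $\sigma_0>R$ because $\beta>1$. The \emph{extra cost} of being one
of $k\ge1$ competitors, relative to playing \emph{private}, is
\begin{equation}\label{eq:d}
d(k)=\delta-(\gamma-1)\min(1,R/k)
    =\delta\Bigl(1-\frac{\sigma_0}{\max(k,R)}\Bigr).
\end{equation}
Since $R<\sigma_0$, this gives the fact on which the paper rests:
\begin{equation}\label{eq:sign}
\sgn d(k)=\sgn(k-\sigma_0).
\end{equation}

\section{Complete knowledge of demand}\label{sec:complete}

\subsection{Pure equilibria}

\textbf{Existence and computation:} Both follow from \eqref{eq:sign}.

\begin{theorem}\label{thm:pure}
A pure profile of $\Gamma(N)$ with $m$ competitors is a Nash equilibrium if and
only if
\[
m\le\sigma_0\qquad\text{and}\qquad(m=N\ \text{ or }\ m+1\ge\sigma_0).
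\]
Thus the pure equilibria are:
\begin{itemize}
\item the single profile with $m=N$, if $N<\sigma_0$;
\item the $\binom{N}{\lfloor\sigma_0\rfloor}$ profiles with
$m=\lfloor\sigma_0\rfloor$, if $N>\sigma_0$ and $\sigma_0$ is not an integer;
\item the $\binom{N}{\sigma_0}+\binom{N}{\sigma_0-1}$ profiles with
$m\in\{\sigma_0,\sigma_0-1\}$, if $N\ge\sigma_0$ and $\sigma_0$ is an integer.
\end{itemize}
\end{theorem}

\begin{proof}
No competitor gains by leaving iff $m=0$ or $d(m)\le0$. No other driver gains by
joining iff $m=N$ or $d(m+1)\ge0$. Now apply \eqref{eq:sign}.
\end{proof}

\noindent\textbf{Efficiency:} The pure Price of Anarchy (PoA) is the largest
total cost of a pure equilibrium divided by the least total cost of any profile.
We recover the value and the bound given in \cite{KKS}.

\begin{corollary}
If $N\le R$, then $\mathrm{PoA}=1$. If $N>R$ and
$\bar m=\min(N,\lfloor\sigma_0\rfloor)$, then
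\[
\mathrm{PoA}=\frac{\beta N-\delta(\sigma_0-\bar m)}{\beta N-(\beta-1)R}
<\frac{1}{1-R/N}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:d}, the total cost with $m$ competitors is $\beta N-(\beta-1)m$ for
$m\le R$ and $\beta N-\delta(\sigma_0-m)$ for $m\ge R$. It is least at
$m=\min(N,R)$, which is the only equilibrium value if $N\le R$. If $N>R$, all
equilibria have $m\ge R$, so the worst has the largest $m$, namely $\bar m$. The
numerator is at most $\beta N$ and the denominator exceeds $\beta(N-R)$.
\end{proof}

\subsection{Symmetric mixed-action equilibria}

\textbf{Existence and computation:} Write $B(k;n,q)=\binom nk q^k(1-q)^{n-k}$.
If each of a driver's opponents competes independently with probability $q$, her
expected extra cost of competing is the polynomial
\begin{equation}\label{eq:D}
D(q)=\sum_{k=1}^{N}B(k-1;N-1,q)\,d(k).
\end{equation}
If all $N$ drivers compete with probability $q$, the expected number of vacant
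public spots is
\[
V(q)=\sum_{k=0}^{N}B(k;N,q)\,(R-k)^+,\qquad\text{where } x^+=\max(x,0).
\]

\begin{theorem}\label{thm:mixed}
The game $\Gamma(N)$ has exactly one symmetric mixed-action Nash equilibrium. Its
probability of competing, $q^*$, is as follows:
\begin{itemize}
\item if $N\le\sigma_0$, then $q^*=1$;
\item if $N>\sigma_0$, then $q^*$ is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:fix}
q=\frac{\sigma_0}{N}\Bigl(1-\frac{V(q)}{R}\Bigr),
\end{equation}
and in particular $q^*<\sigma_0/N$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mixed}.
\end{proof}

\noindent\textbf{Accuracy of the value $\sigma_0/N$:} Equation \eqref{eq:fix}
would give $\sigma_0/N$ if public spots were never left vacant. Independent
randomization always leaves some vacant on average, but at fixed prices their
expected number is bounded. The next result is not needed for the three theorems.
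It says how much of the original formula survives.

\begin{proposition}\label{prop:gap}
If $N>\sigma_0$, then
\[
0<1-\frac{q^*}{\sigma_0/N}=\frac{V(q^*)}{R}<\frac{\gamma-1}{4R(\beta-1)}.
\]
\end{proposition}

\begin{proof}
Only the last inequality goes beyond Theorem~\ref{thm:mixed}. Let $X$ be binomial
with parameters $N$ and $q^*$, and put $V=\E(R-X)^+$ and $W=\E(X-R)^+$. By
\eqref{eq:fix}, $R-V=Nq^*\delta/(\gamma-1)$. Hence
\[
W=\E X-(R-V)=Nq^*\,\frac{\beta-1}{\gamma-1}>0 .
\]
On the other hand,
\[
4VW=(V+W)^2-(W-V)^2=\bigl(\E|X-R|\bigr)^2-\bigl(\E(X-R)\bigr)^2
\le\operatorname{Var}X<Nq^*.
\]
Dividing by $4RW$ finishes the proof.
\end{proof}

\section{Incomplete knowledge of demand}\label{sec:incomplete}

In the Bayesian game $\Gamma_B(N)$, each driver is \emph{active} with probability
$p_{act}\in(0,1]$, independently of the others. This is the prior used in
Theorem~4.1 of \cite{KKS} and its proof. A driver knows the prior and her own
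type. Inactive drivers abstain, and active drivers face the actions and costs of
Section~\ref{sec:game}. A symmetric profile is given by the probability $p$ with
which an active driver competes.

\begin{theorem}\label{thm:bayes}
The game $\Gamma_B(N)$ has exactly one symmetric Bayesian Nash equilibrium. With
$q^*$ as in Theorem~\ref{thm:mixed}, it is
\begin{itemize}
\item $p=1$, if $p_{act}\le q^*$;
\item $p=q^*/p_{act}$, if $p_{act}>q^*$.
\end{itemize}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bayes}.
\end{proof}

The value given in \cite{KKS}, capped at $1$, is
$\min\bigl(1,\sigma_0/(Np_{act})\bigr)$. It is therefore correct when
$p_{act}\le q^*$ and too large otherwise. For $N>\sigma_0$, its relative error
obeys the upper bound of Proposition~\ref{prop:gap}, because
$\min(1,\lambda x)\ge\lambda\min(1,x)$ for $0\le\lambda\le1$ and $x\ge0$.

\section{Numerical examples}\label{sec:num}

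\textbf{A counterexample to the printed formulas:} Take $N=2$, $R=1$, $\beta=2$
and $\gamma=4$, so that $\sigma_0=3/2$. A competitor pays $1$ when alone and $5/2$
on average otherwise. Against an opponent who competes with probability $q$,
competing thus costs $1+3q/2$. At $q=\sigma_0/N=3/4$ this is $17/8>\beta$, so the
printed value is not an equilibrium. Indifference holds at $q^*=2/3$. This agrees
with \eqref{eq:fix}, since $V(2/3)=1/9$ and $\frac34\cdot\frac89=\frac23$.

In the Bayesian version with $p_{act}=0.7<\sigma_0/N$, the printed theorem has
every active driver compete. Competing would then cost $2.05>\beta$. The actual
equilibrium is $p=20/21$.

\medskip\noindent\textbf{The boundary case:} With $N=2$, $R=1$, $\beta=2$ and
$\gamma=3$ we have $N=\sigma_0$. Two competitors each pay exactly $\beta$ on
average, so all three profiles with at least one competitor are equilibria.

\medskip\noindent\textbf{Size of the correction:} For $N=2$, $R=1$ and
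$1<\sigma_0<2$, solving $D(q)=0$ gives $q^*=2(1-1/\sigma_0)$. As $\sigma_0$
decreases to $1$, this tends to $0$ while $\sigma_0/N$ tends to $1/2$. The
correction can thus be large. By contrast, for the values $R=50$, $\beta=5$,
$\gamma=7$ used in Figure~5 of \cite{KKS}, Proposition~\ref{prop:gap} puts the
relative error below $0.75\%$ for every $N>\sigma_0=150$.

\section{Related work}\label{sec:related}

The model, the threshold $\sigma_0$ and the form of the three theorems are due to
\cite{KKS}. Our theorem numbers and corrections refer to that arXiv text. The
authors also published a journal article on the model \cite{KKS13}, whose
statements we have not checked. For existence, \cite{KKS} appeals to Cheng
\emph{et al.} \cite{CRVW} in the pure case. In the mixed case it appeals to an
adaptation of the theorem of Ashlagi, Monderer and Tennenholtz \cite{AMT} on
resource selection games with increasing costs.

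Two steps in the mixed-action proofs of \cite{KKS} do not hold as written. First,
derivatives of binomial sums are bounded by lowering their weights term by term,
although the differentiated binomial probabilities take both signs. Our argument
has no need for this step. Second, $\sigma_0/N$ is said to be a root by
substitution, whereas identity \eqref{eq:count} below gives
$D(\sigma_0/N)=\delta V(\sigma_0/N)/R>0$ for all $N>\sigma_0$.

The closest precedent for our uniqueness argument comes from evolutionary game
theory. It is known there that a single sign change in the payoff differences of
a symmetric two-action game yields a unique interior equilibrium. See Gokhale and
Traulsen \cite{GT}, and Pe\~na, Lehmann and N\"oldeke \cite{PLN}, who use the
variation diminishing property of Bernstein polynomials. We claim no novelty for
this principle, nor for division by a power, which is classical in proofs of the
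rule of signs \cite[Part~V]{PS}. Here the threshold $\sigma_0$ itself supplies
the power, so one displayed identity replaces the general theory.

Two further ideas are borrowed. Expressing one customer's chance of service
through the expected number served, as in \eqref{eq:count}, is standard in
directed search \cite{BSW,Ger}. The variance inequality in
Proposition~\ref{prop:gap} is a form of Scarf's bound \cite{Scarf}. Our
contribution is the short joint derivation of the three theorems, their
correction, and the error estimate. No proof here depends on a cited result.

\section{Conclusions -- Discussion}\label{sec:concl}

The pure equilibria and the symmetric mixed-action and Bayesian equilibria of the
parking game all follow from the sign rule \eqref{eq:sign}. Existence and
uniqueness of the symmetric equilibria use nothing else, not even that costs grow
with congestion. They therefore hold for any extra cost satisfying
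\eqref{eq:sign} with some threshold $\sigma_0>1$. The particular rationing rule
enters only in locating $q^*$.

The value $\sigma_0/N$ solves $d(Nq)=0$, so it describes drivers who replace the
random number of competitors by its mean. Proposition~\ref{prop:gap} justifies
this approximation when $R$ is large compared with $(\gamma-1)/(\beta-1)$.
Otherwise one should solve \eqref{eq:fix}.

\appendix

\section{Proof of Theorem~\ref{thm:mixed}}\label{app:mixed}

\textbf{Existence and uniqueness:} We find $q^*\in(0,1]$ such that, for
$q\in[0,1]$,
\begin{equation}\label{eq:cross}
D(q)\le0\iff q\le q^*,
\qquad\text{and, if } q<1,\qquad
D(q)\ge0\iff q\ge q^*.
\end{equation}
If $N\le\sigma_0$, then by \eqref{eq:sign} no $d(k)$ in \eqref{eq:D} is positive
and $d(1)<0$, so $q^*=1$ works. If $N>\sigma_0$, then
$D(0)=d(1)<0<d(N)=D(1)$, so $D$ has a zero $q^*\in(0,1)$. For $0<q<1$ and
$t=q/(1-q)$,
\[
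\frac{D(q)}{q^{\sigma_0-1}(1-q)^{N-\sigma_0}}
=\sum_{k=1}^{N}\binom{N-1}{k-1}\,d(k)\,t^{\,k-\sigma_0}.
\]
By \eqref{eq:sign} each coefficient has the sign of its exponent. Every nonzero
term is thus strictly increasing in $t$, and so in $q$. Hence $D(q)$ has the sign
of $q-q^*$, which gives \eqref{eq:cross}.

A common probability $q$ is an equilibrium iff every action it uses is a best
response, that is, iff $D(q)\le0$ when $q>0$, and $D(q)\ge0$ when $q<1$. By
\eqref{eq:cross}, this holds exactly for $q=q^*$.

\medskip\noindent\textbf{The value of $q^*$:} Let $N>\sigma_0$. We have
$Nq\,B(k-1;N-1,q)=k\,B(k;N,q)$, and \eqref{eq:d} gives
$k\,d(k)=\delta\bigl(k-\sigma_0\min(k,R)/R\bigr)$. Summing over $k$ and using
$\min(k,R)=R-(R-k)^+$,
\begin{equation}\label{eq:count}
Nq\,D(q)=\delta\Bigl[Nq-\sigma_0\Bigl(1-\frac{V(q)}{R}\Bigr)\Bigr].
\end{equation}
So on $(0,1)$ the equation $D(q)=0$ is equivalent to \eqref{eq:fix}. Finally,
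$V(q^*)\ge R(1-q^*)^N>0$, whence $q^*<\sigma_0/N$. \qed

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Under the symmetric profile $p$, each opponent of an active driver competes
independently with probability $p_{act}\,p$. Her extra cost of competing is
therefore $D(p_{act}\,p)$. By \eqref{eq:cross}, $p$ is an equilibrium iff
\[
p_{act}\,p\le q^*\qquad\text{and}\qquad(p=1\ \text{ or }\ p_{act}\,p\ge q^*),
\]
that is, iff $p=\min(1,q^*/p_{act})$. \qed

\end{document}
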